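# Sample-Optimal and Robust Tomography of Shallow-Circuit States from Random Local Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that measuring every qubit in an independent random basis is an optimal way to learn the output of a constant-depth circuit. On a lattice of any dimension, $O(N/\epsilon)$ copies and polynomial time suffice to find a shallow circuit that prepares an $N$-qubit target with infidelity $\epsilon$. No measurement, even a collective one, uses fewer copies by more than a constant factor. The bounds previously known to us for single-qubit measurements were at least quadratic in $N$. If the laboratory state is mixed and has infidelity $\eta$ with the model class, the error is $O(\eta)+\epsilon$, with constants independent of $N$. The proof rests on a rigidity inequality: the infidelity between two such states is equivalent to the squared Euclidean distance between their local expectation values. The inequality and the optimal copy bound also hold for all unique ground states of commuting local projectors on bounded-degree graphs, including topologically ordered ones.

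## I. Introduction

Present quantum processors apply a few layers of gates to a large array of qubits, and their most reliable measurements act on one qubit at a time. Tomography of such a device is practical only if simple measurements suffice and the number of copies grows slowly with the number $N$ of qubits.

Wang *et al.* [1] proposed measuring each copy once, in a fresh random product basis, and fitting a model to the outcomes. For matrix product states they observed numerically that infidelity $\epsilon$ is reached with about $N/\epsilon$ copies, and that the fit tolerates depolarizing noise. They also proved that the divergence between outcome distributions bounds the distance between states. The constant in that bound depends on $N$, so it does not explain the linear law. Whether the law holds beyond one dimension was left open.

Most rigorous work reconstructs a state from its local marginals, following Cramer *et al.* [2]. For shallow circuits, Yu and Wei [3] showed that marginals determine the state stably. Huang *et al.* [4] gave polynomial-time learners in two dimensions, and Landau and Liu [5] and Kim, Kim and Ranard [6] did so in every dimension. To our knowledge, all these copy bounds are at least quadratic in $N$. Nearly linear bounds are known with global entangling measurements and exponential postprocessing [7]. Single-qubit measurements are nearly optimal for unstructured pure states [8], where the cost is exponential. For imperfect inputs, efficient learners exist for product states [9,10] and matrix product states [11].

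The quadratic cost has a simple origin. The infidelity is bounded by a sum of $N$ local energies, so each energy must be of order $\epsilon/N$. Estimating it directly to that accuracy takes $N^2/\epsilon^2$ copies. We show that, for the states considered here, each local energy is bounded by the *square* of the error in a slightly larger marginal. Errors therefore add in quadrature, and tomography reduces to estimating a vector with $O(N)$ entries in Euclidean norm. This yields the linear law in every dimension, together with robustness and a fidelity estimate. We assume nothing about how the outcome distribution mixes, which matters because sampling it may be hard in two or more dimensions [12].

Several tools are borrowed. The local estimators are classical shadows [13]. The use of robust statistics for tomography follows Arulandu *et al.* [10]. The circuit assembly is that of Landau and Liu [5], for which we give a new error analysis.

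Section II describes the procedure and Sec. III states its guarantees. Proofs are in the appendices.

## II. Procedure

The qubits sit on the vertices of a graph, and $B_j(r)$ is the ball of radius $r$ around qubit $j$. We write $F$ for the squared fidelity, so $F(\phi,\rho)=\langle\phi|\rho|\phi\rangle$ for pure $\phi$. We use the fact that $\sqrt{1-F}$ is a metric.

Fix $r\ge1$ and $0<\gamma\le1\le\kappa$, and put $v=\max_j|B_j(3r)|$. We call a pure state $\phi$ **regular** if it has two properties.

**(a)** There are projectors $Q_j$, supported on $B_j(r)$, with
$$Q_j\phi=0,\qquad \sum_jQ_j\succeq\gamma\,(I-|\phi\rangle\langle\phi|).$$

**(b)** For every operator $O$ supported on a ball $B_j(r)$, there is an operator $A$ supported on $B_j(3r)$ with
$$A\phi=O\phi,\qquad \|A\|\le\kappa\|O\phi\|.$$

Property (b) says that a faint local excitation can be created by a proportionally small local operator.

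**Lemma 1.** *(i) If $\phi$ is the unique common null vector of commuting projectors $Q_j$ supported on $B_j(r)$, then $\phi$ is regular with $\gamma=\kappa=1$. (ii) If (a) holds and the nonzero eigenvalues of all marginals on the balls $B_j(r)$ are at least $\lambda$, then $\phi$ is regular with $\kappa=\lambda^{-1/2}$.*

Part (i) covers every state $U|0^N\rangle$, where $U$ has $d$ layers of disjoint gates on edges of the graph. Take $r=d$ and $Q_j=U|1\rangle\langle1|_jU^\dagger$. It also covers surface-code and string-net states with boundary conditions that make them unique, and their images under unknown shallow circuits. Part (ii) covers gapped tensor network states with well-conditioned marginals.

Throughout, $K$ denotes a constant of size at most $(2^v\kappa/\gamma)^{O(1)}$, which may change from line to line. It has no other dependence on $N$. For depth-$d$ circuits on a $D$-dimensional lattice, $K=2^{O(d^D)}$, with the implied constant depending on $D$.

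### A. Measurement

Each qubit of each copy is measured along an independent, uniformly random axis. The outcome is a list of Bloch vectors $\mathbf n_j$. Relative to the uniform probability measure, its density is
$$\mathbb P[\rho]=\mathrm{Tr}\Big[\rho\bigotimes_j(I+\mathbf n_j\cdot\boldsymbol\sigma)\Big].$$
All our upper bounds also hold if the axes are drawn uniformly from $x,y,z$.

Let $\mathcal P$ be the set of nonidentity Pauli strings supported in some ball $B_j(3r)$, so $|\mathcal P|\le4^vN$. For $P=\bigotimes_{j\in T}\sigma_j^{a_j}$ define
$$y_P(\rho)=\mathrm{Tr}[\rho P],\qquad Y_P=\prod_{j\in T}3n_j^{a_j}.$$
One shot gives a random vector $Y\in\mathbb R^{\mathcal P}$ with mean $y(\rho)$. Norms of such vectors are Euclidean. Let
$$h^2(\phi,\psi)=\tfrac12\int\Big(\sqrt{\mathbb P[\phi]}-\sqrt{\mathbb P[\psi]}\Big)^2$$
be the squared Hellinger distance.

**Theorem 1 (rigidity).** *For any two regular states $\phi,\psi$,*
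$$1-F(\phi,\psi)\le\frac{\kappa^2v}{\gamma}\,\|y(\phi)-y(\psi)\|^2,\tag{1}$$
*and*
$$K^{-1}\min\{1,\|y(\phi)-y(\psi)\|^2\}\le h^2(\phi,\psi)\le1-F(\phi,\psi).\tag{2}$$

The three quantities in (2) thus agree up to constant factors. Since the Kullback–Leibler divergence is at least $2h^2$, this gives the inequality of Ref. [1], for regular states, with a constant independent of the system size.

### B. Training

Training has two stages.

**Averaging.** Split the shots into batches of size $b$ and average $Y$ over each batch. Apply an outlier-resistant mean estimator to the batch averages. Repeat this for $b=1,2,4,\dots$ up to $1/\epsilon$, and keep the estimate $\hat y$ from the largest $b$ that is consistent with all smaller ones. Appendix B gives the details.

**Fitting.** For a general class of regular states, choose a state $\psi$ in the class that minimizes $\|y(\psi)-\hat y\|$.

For lattice circuits this global minimization can be avoided. Cover the lattice by $D+1$ families of cubes of side $O(d)$. Around each cube, fit a depth-$d$ circuit to the nearby entries of $\hat y$. The output circuit starts from $|0^N\rangle$ and treats the families in turn. On every cube it undoes the fitted circuit, resets the cube to zero, and applies the fitted circuit again. Appendix C gives the details.

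### C. Fidelity Estimation

To assess a regular hypothesis $\psi$, compute
$$\hat f(\psi)=\min\{1,\|y(\psi)-\hat y\|^2\}.$$
This needs no further copies, and $\psi$ may depend on the data.

## III. Performance

### A. Efficiency

The laboratory state $\rho$ is arbitrary. For a model class $\mathcal C$ put
$$\eta=\inf_{\phi\in\mathcal C}\,[1-F(\phi,\rho)].$$
The learner does not know $\eta$. The noiseless case is $\eta=0$. We take $0<\epsilon,\delta<1$.

**Theorem 2 (lattice circuits).** *Let $\mathcal C$ consist of all states prepared from $|0^N\rangle$ by nearest-neighbor circuits of depth $d$ on a box in $\mathbb Z^D$. From*
$$m=2^{O(d^D)}\,\frac{N+\log(1/\delta)}{\epsilon}$$
*copies of $\rho$, the procedure finds a nearest-neighbor circuit with resets, of depth $(D+1)(2d+1)$. With probability at least $1-\delta$, its output $\hat\rho$ satisfies*
$$1-F(\hat\rho,\rho)\le2^{O(d^D)}\eta+\epsilon.$$
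*For fixed $d$ and $D$, the running time is polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.*

The resets can be replaced by swaps with $(D+1)N$ ancillas. The same number of copies suffices for any class of regular states if we drop the requirement on running time.

**Theorem 3 (regular states).** *Let $\mathcal C$ be any nonempty set of regular states on a known graph. From $K(N+\log(1/\delta))/\epsilon$ copies, the procedure returns $\hat\psi\in\mathcal C$ with $1-F(\hat\psi,\rho)\le K\eta+\epsilon$, with probability at least $1-\delta$.*

If the connectivity is unknown, likelihood maximization, as used in Ref. [1], loses only a logarithm.

**Theorem 4 (unknown connectivity).** *Let $\rho$ be prepared from $|0^N\rangle$ by a depth-$d$ circuit of two-qubit gates on arbitrary pairs. Maximizing the likelihood over a fixed finite net of such circuits reaches infidelity $\epsilon$ with probability at least $1-\delta$, using*
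$$O_d\!\Big(\frac N\epsilon\log\frac{2N}{\epsilon\delta}\Big)$$
*copies.*

Theorem 2 has the optimal dependence on $N$ and $\epsilon$. For this measurement, it also has the optimal order of growth in $d$.

**Theorem 5 (lower bounds).** *Let $\epsilon\le10^{-3}$, and require infidelity at most $\epsilon$ with probability at least $2/3$.*

*(i) Learning product states takes $\Omega(N/\epsilon)$ copies, even with collective measurements.*

*(ii) Fix $D$, let $d$ be sufficiently large, and let all sides of the box be at least $d$. With uniformly random local bases, learning the class in Theorem 2 takes $2^{\Omega(d^D)}N/\epsilon$ copies.*

### B. Fidelity Estimation

**Corollary 1.** *In the setting of Theorem 3, with probability at least $1-\delta$, every regular state $\psi$ satisfies*
$$1-F(\psi,\rho)\le K[\hat f(\psi)+\eta+\epsilon],\qquad \hat f(\psi)\le K[1-F(\psi,\rho)+\eta+\epsilon].$$

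So $\hat f$ gives the infidelity of every hypothesis up to a constant factor, above a floor of order $\eta+\epsilon$. The estimate is useful when $\rho$ is near the model class. It does not itself certify that $\eta$ is small.

### C. Robustness

Consider the noise model of Ref. [1],
$$\rho=(1-p)|\phi\rangle\langle\phi|+p\,I/2^N.$$
The plain average of $Y$ then has bias $p\|y(\phi)\|$, which can be of order $p\sqrt N$. Our procedure has infidelity $O(p)+\epsilon$ at every system size. It gives the same guarantee for any coherent or incoherent error that lowers the fidelity by $p$.

Robustness also lets us treat states whose correlations do not have a strictly finite range.

**Corollary 2.** *Fix $t$. Let $H$ be an unknown nearest-neighbor Hamiltonian on a chain, with terms of norm at most one. Then $e^{-iHt}|0^N\rangle$ can be learned to infidelity $\epsilon$, with probability $2/3$, from $(N/\epsilon)^{1+o(1)}$ copies measured in random local bases.*

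## IV. Conclusion and Outlook

The linear law observed in Ref. [1] holds for constant-depth circuits in every dimension. It is optimal among all measurements, it can be attained in polynomial time, and it survives a constant loss of fidelity. The copy bound extends to commuting-projector ground states, for which we do not give an efficient fitting algorithm.

We have not shown the linear law for all gapped ground states. Our argument needs property (b), and removing it seems to require correlations beyond fixed-size marginals. It is also open whether Theorem 4 can be achieved in polynomial time.

## Appendix A: Proof of the Rigidity Inequality

### 1. Proof of Lemma 1

(i) Property (a) holds with $\gamma=1$ because the projectors commute.

Let $O$ be supported on $B_j(r)$. Let $\Pi$ be the product of the $I-Q_i$ over all $i$ for which $B_i(r)$ meets $B_j(r)$. Then
$$M=\Pi O^\dagger O\Pi$$
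is supported on $B_j(3r)$.

Each $Q_i$ that occurs in $\Pi$ annihilates $M\phi$. Every other $Q_i$ commutes with $M$, so it also annihilates $M\phi$. By uniqueness, $M\phi$ is a multiple of $\phi$, and therefore
$$M\phi=\|O\phi\|^2\phi.$$
Let $E$ be the spectral projector of $M$ for this eigenvalue, and put $A=O\Pi E$. Then $A$ is supported on $B_j(3r)$, and
$$A\phi=O\phi,\qquad A^\dagger A=\|O\phi\|^2E.$$

(ii) Let $E$ project onto the support of the marginal on $B_j(r)$, and put $A=OE$. Then $A\phi=O\phi$ and $\|A\|^2\le\mathrm{Tr}[EO^\dagger O]\le\|O\phi\|^2/\lambda$. ∎

### 2. Local energies are quadratic in the marginal error

**Lemma 2.** *Let $\phi$ satisfy (b). Let $Q$ be a projector supported on $B_j(r)$, and let $\psi$ be any state with $Q\psi=0$. Then*
$$\|Q\phi\|^2\le\kappa^2\sum_{P:\ \mathrm{supp}P\subset B_j(3r)}[y_P(\phi)-y_P(\psi)]^2.$$

*Proof.* Let $\Delta$ be the difference of the two marginals on $B=B_j(3r)$. Apply (b) with $O=Q$. Since $\langle\psi|A^\dagger Q|\psi\rangle=0$,
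$$\|Q\phi\|^2=\langle\phi|A^\dagger Q|\phi\rangle=\mathrm{Tr}[A^\dagger Q\Delta]\le\kappa\,\|Q\phi\|\,\|\Delta\|_1.$$
Hence $\|Q\phi\|\le\kappa\|\Delta\|_1$. Finally,
$$\|\Delta\|_1^2\le2^{|B|}\,\mathrm{Tr}\Delta^2=\sum_{P:\ \mathrm{supp}P\subset B}(\mathrm{Tr}P\Delta)^2.\qquad∎$$

Let $Q_j$ be the projectors in (a) for $\psi$. Then $\gamma[1-F(\phi,\psi)]\le\sum_j\|Q_j\phi\|^2$. Apply Lemma 2 to each term. Each string lies in at most $v$ of the balls, which proves (1).

### 3. The covariance of one shot

**Lemma 3.** *Put $L=v^24^v$ and $\beta=L(9^v+1+v^2/\gamma)$. If $\phi$ satisfies (a), the covariance matrix of $Y$ under $\mathbb P[\phi]$ is at most $\beta I$.*

*Proof.* A set of at most $v$ qubits meets at most $v^2$ balls of radius $3r$. It therefore overlaps at most $L$ strings in $\mathcal P$.

Let $w\in\mathbb R^{\mathcal P}$ and $W=\sum_Pw_PP$. For strings with disjoint supports, $\mathbb E[Y_PY_{P'}]=\langle\phi|PP'|\phi\rangle$. For overlapping strings, the two sides differ by at most $9^v+1$. Hence
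$$\mathrm{Var}(w\cdot Y)\le\mathrm{Var}_\phi(W)+L(9^v+1)\|w\|^2.$$

Let $W_j$ be the part of $W$ whose strings overlap $B_j(r)$. The remaining strings commute with $Q_j$, so $Q_jW\phi=Q_jW_j\phi$. By (a) and Cauchy–Schwarz,
$$\gamma\,\mathrm{Var}_\phi(W)\le\sum_j\|Q_jW\phi\|^2\le\sum_j\|W_j\|^2\le Lv^2\|w\|^2.$$
The last step uses that each string overlaps at most $v^2$ of the balls $B_j(r)$. ∎

### 4. Proof of Eq. (2)

Put $u=\|y(\phi)-y(\psi)\|$, and assume $u>0$. Let $w$ be the unit vector along $y(\phi)-y(\psi)$. Let $f$ be $w\cdot Y$ minus the midpoint of its two means. Write $p=\mathbb P[\phi]$ and $q=\mathbb P[\psi]$.

By Lemma 3, $\int f^2(p+q)\le2\beta+u^2/2$. Cauchy–Schwarz gives
$$u^2=\Big(\int f\,(p-q)\Big)^2\le\int(\sqrt p-\sqrt q)^2\int f^2(\sqrt p+\sqrt q)^2\le2h^2(4\beta+u^2).$$
Thus $h^2\ge\min\{1,u^2\}/(8\beta+2)$.

Measurement cannot decrease fidelity, so $h^2\le1-\sqrt F\le1-F$. This completes the proof of Theorem 1. ∎

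## Appendix B: Robust Averaging

We use the following consequence of results of Depersin and Lecué [14] and of Diakonikolas, Kane and Pensia [15].

**Robust mean estimation.** *There are absolute constants $c_0\in(0,1)$ and $C_0$, and a randomized polynomial-time algorithm, with the following property. Draw $n\ge p$ independent samples from a distribution on $\mathbb R^p$ with covariance at most $s^2I$. Let an adversary inspect them and replace at most $c_0n$ of them. With probability at least $1-C_0e^{-c_0n}$, the algorithm returns a point within $C_0s$ of the mean.*

Let $b_{\max}$ be the largest power of two that is at most $1/\epsilon$. Take $m=nb_{\max}$ shots, where $n=|\mathcal P|+\lceil C\log(2/\delta)\rceil$ and $C$ is a large absolute constant.

For each power of two $b\le b_{\max}$, apply the algorithm to the $m/b$ batch averages and call the result $\hat y_b$. Put $R_b=C_0\sqrt{\beta/b}$. Define $\hat y=\hat y_b$ for the largest $b$ such that
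$$\|\hat y_b-\hat y_{b'}\|\le2R_{b'}\quad\text{for all powers of two }b'\le b.\tag{B1}$$

**Lemma 4.** *Fix a regular state $\phi$ with $\eta_\phi=1-F(\phi,\rho)\le c_0^2/4$. With probability at least $1-\delta$,*
$$\|\hat y-y(\phi)\|^2\le K(\eta_\phi+\epsilon).$$

*Proof.* Call $b$ good if $b\eta_\phi\le c_0^2/4$. For good $b$, the trace distance between $b$ copies of $\rho$ and $b$ copies of $\phi$ is at most
$$\sqrt{1-(1-\eta_\phi)^b}\le\sqrt{b\eta_\phi}\le c_0/2.$$
We can therefore couple each batch, independently, to a batch drawn from $\phi$, so that the two differ with probability at most $c_0/2$. By Chernoff's bound, at most a fraction $c_0$ of the batches differ, except with probability $e^{-c_0m/(6b)}$.

The averages of the ideal batches have mean $y(\phi)$. By Lemma 3 their covariance is at most $(\beta/b)I$. Hence $\|\hat y_b-y(\phi)\|\le R_b$, except with probability $(C_0+1)e^{-c_0m/(6b)}$. The values of $m/b$ are $n,2n,4n,\dots$, so these probabilities sum to at most $\delta$.

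Let $b_*$ be the largest good value. On the event just described, it satisfies (B1). So the selected value is at least $b_*$, and
$$\|\hat y-y(\phi)\|\le3R_{b_*}.$$
Either $b_*=b_{\max}$ or $2b_*$ is not good. In both cases $1/b_*\le2\epsilon+8\eta_\phi/c_0^2$. ∎

**Proof of Theorem 3.** Choose $\phi\in\mathcal C$ with $\eta_\phi\le\eta+\epsilon$. If $\eta_\phi>c_0^2/4$, the bound $1-F\le K(\eta+\epsilon)$ is trivial. Otherwise apply Lemma 4.

Let $\hat\psi\in\mathcal C$ minimize $\|y(\psi)-\hat y\|$ to within $\sqrt\epsilon$. Then
$$\|y(\hat\psi)-y(\phi)\|\le2\|\hat y-y(\phi)\|+\sqrt\epsilon.$$
By (1), $1-F(\hat\psi,\phi)\le K(\eta+\epsilon)$. The triangle inequality gives the same bound for $1-F(\hat\psi,\rho)$. Now run the procedure with $\epsilon/K$ in place of $\epsilon$. ∎

**Proof of Corollary 1.** Use the same $\phi$. Both claims are again trivial if $\eta_\phi>c_0^2/4$. Otherwise work on the event of Lemma 4, which does not involve $\psi$.

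By Theorem 1, $1-F(\psi,\phi)$ and $\min\{1,\|y(\psi)-y(\phi)\|^2\}$ agree within a factor $K$. Replacing $\phi$ by $\rho$ in the first quantity, or $y(\phi)$ by $\hat y$ in the second, costs a factor two and an additive $K(\eta+\epsilon)$. ∎

## Appendix C: Computing the Circuit

We prove Theorem 2. Distances are taken in the maximum norm, so $r=d$ and $v\le(6d+1)^D$. Write $A^{+s}$ for the $s$-neighborhood of a set $A$.

Let $\phi=U|0^N\rangle$ be a closest state to $\rho$ in the class, and put $Q_j=U|1\rangle\langle1|_jU^\dagger$. As before, we may assume that Lemma 4 applies to $\phi$.

### 1. The cubes

Put $R=2d(D+1)$ and $\ell=2(R+d+1)$. For $t=0,\dots,D$, the *walls* of family $t$ are the hyperplanes
$$x_i\equiv t\ell\pmod{(D+1)\ell}.$$
They divide the lattice into cells. In each cell, the sites at distance more than $d$ from all walls form a *cube* of family $t$. Cubes are intersected with the box. Within one family, the sets $A^{+d}$ are disjoint.

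Each coordinate of a site $j$ is at distance less than $\ell/2$ from the walls of at most one family. There are $D$ coordinates and $D+1$ families. So for some family, $j$ is at distance at least $\ell/2$ from all walls. Consequently,
$$\text{every ball }B_j(R)\text{ lies inside some cube.}\tag{C1}$$

### 2. Local fits

For a cube $A$, let $\mathcal P_A$ consist of the strings supported in $B_j(3d)$ for some $j\in A$. Their expectations in a depth-$d$ circuit state depend only on gates inside $A^{+4d}$.

Search over all depth-$d$ circuits on $A^{+4d}$. Choose one, $U_A$, whose state $\psi_A=U_A|0^N\rangle$ minimizes the distance to $\hat y$ on $\mathcal P_A$, to within $\alpha=\sqrt{\epsilon/N}$. For fixed $d$ and $D$ the search has constantly many real parameters, so a grid search takes polynomial time.

Let $\xi_A$ be the norm of $\hat y-y(\phi)$ on $\mathcal P_A$. The restriction of the true circuit is a candidate in the search. Hence $y(\psi_A)$ and $y(\phi)$ differ on $\mathcal P_A$ by at most $2\xi_A+\alpha$.

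Let $V_A$ be the part of $U_A$ in the forward light cone of $A$. It is supported on $A^{+d}$. Define
$$\Pi_A=V_A|0\rangle\langle0|_AV_A^\dagger=U_A|0\rangle\langle0|_AU_A^\dagger,\qquad e_A=\|(I-\Pi_A)\phi\|.$$
For $j\in A$, the projectors $U_A|1\rangle\langle1|_jU_A^\dagger$ annihilate $\psi_A$, and their sum dominates $I-\Pi_A$. Applying Lemma 2 to each of them gives
$$e_A^2\le v(2\xi_A+\alpha)^2.$$
Each string belongs to at most $(D+1)v$ of the sets $\mathcal P_A$, and there are at most $(D+1)N$ cubes. By Lemma 4,
$$\sum_Ae_A^2\le K\big(\|\hat y-y(\phi)\|^2+\epsilon\big)\le K(\eta+\epsilon).\tag{C2}$$

### 3. Assembly

Let $\mathcal R_A$ be the channel that applies $V_A^\dagger$, resets $A$ to zero, and applies $V_A$. Let $\mathcal R$ apply these channels for the families $0,\dots,D$ in turn. Channels in one family act in parallel, so $\mathcal R$ has depth $(D+1)(2d+1)$. The output is
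$$\hat\rho=\mathcal R(|0^N\rangle\langle0^N|).$$

Follow $Q_j$ backward through $\mathcal R$ in the Heisenberg picture. It starts with support in $B_j(d)$, and each family enlarges the radius by at most $2d$. On reaching the family supplied by (C1), its radius is at most $d+2dD$. After conjugation by the relevant $V_A$, its radius is at most $R$. It is then supported inside $A$, and the reset turns it into a scalar. This has two consequences.

1. The value of $\mathrm{Tr}[Q_j\mathcal R(\omega)]$ does not depend on the input $\omega$. We may evaluate it at $\omega=|\phi\rangle\langle\phi|$.
2. Only cubes with $A^{+d}\cap B_j(R)\ne\emptyset$ affect this value. We write $A\sim j$ for these. There are at most $(D+1)2^D$ of them.

Give each cube fresh ancillas $A'$, and dilate $\mathcal R_A$ to the unitary
$$T_A=V_A\,\mathrm{SWAP}_{AA'}\,V_A^\dagger.$$
Let $\Phi$ be $\phi$ together with all ancillas in state zero. The unitary $T_A$ fixes $\Pi_A\Phi$, so $\|T_A\Phi-\Phi\|\le2e_A$.

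Let $T$ be the ordered product of the $T_A$ with $A\sim j$. Using $Q_j\Phi=0$ and a telescoping sum,
$$\mathrm{Tr}[Q_j\hat\rho]=\|Q_jT\Phi\|^2\le\|T\Phi-\Phi\|^2\le\Big(2\sum_{A\sim j}e_A\Big)^2.$$
Each cube satisfies $A\sim j$ for at most $((D+1)\ell+2R)^D$ sites $j$. Cauchy–Schwarz and (C2) now give
$$1-F(\phi,\hat\rho)\le\sum_j\mathrm{Tr}[Q_j\hat\rho]\le K\sum_Ae_A^2\le K(\eta+\epsilon).$$
The triangle inequality and a rescaling of $\epsilon$ finish the proof. ∎

## Appendix D: Unknown Connectivity and Time Evolution

**Proof of Theorem 4.** Take any two depth-$d$ circuit states. The pairs of qubits on which either circuit acts form a graph of degree at most $2d$. Both states are regular on this graph, with $r=d$ and $\gamma=\kappa=1$. Theorem 1 therefore gives
$$h^2\ge c_d(1-F)$$
for all such pairs, where $c_d>0$ depends only on $d$.

Put $\alpha=\delta/(2\sqrt m)$. There are at most $N^{Nd}$ gate layouts. Discretizing each gate to accuracy $\alpha/(Nd)$ gives a set $\mathcal N$ of depth-$d$ states that approximates every target to within $\alpha$ in norm, with
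$$\log|\mathcal N|=O(Nd\log(Nd/\alpha)).$$
Let $\phi\in\mathcal N$ approximate the target. Replacing the target by $\phi$ changes the law of the $m$ outcomes by at most $\sqrt m\,\alpha=\delta/2$ in total variation.

Now let the data come from $\phi$, and let $\psi\in\mathcal N$ have $1-F(\psi,\phi)\ge\epsilon/4$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $\psi$ reaches that of $\phi$ with probability at most
$$(1-h^2)^m\le e^{-c_dm\epsilon/4}.$$
For $m$ as in the theorem, the union bound over $\mathcal N$ is at most $\delta/2$. Also $\alpha\le\sqrt\epsilon/2$, so the maximizer has infidelity at most $\epsilon$ with the target. ∎

**Proof of Corollary 2.** We use Osborne's block decomposition [16]. Cut the chain into blocks of length $2\ell+2$. Write $H=H_0+\sum_ch_c$, where the $h_c$ join adjacent blocks. Then
$$e^{-iHt}=e^{-iH_0t}\,\mathcal T\exp\Big(-i\int_0^t\sum_ce^{iH_0s}h_ce^{-iH_0s}\,ds\Big).$$
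In the $c$th term, keep only the part of $H_0$ within distance $\ell$ of the bond $c$. The Lieb–Robinson bound for strictly local interactions [17] says that this changes the term by $O((C_1t)^\ell/\ell!)$ in norm, for an absolute constant $C_1$.

The truncated terms have disjoint supports. So the target lies within $O(Nt(C_1t)^\ell/\ell!)$ of a state prepared by two layers of block gates. By Lemma 1, that state is regular with $r=O(\ell)$.

Choose $\ell=\lceil3\log(N/\epsilon)/\log\log(N/\epsilon)\rceil$. Then $K=(N/\epsilon)^{o(1)}$ and $\eta\le(\epsilon/N)^{4-o(1)}$. Apply Theorem 3, with $\mathcal C$ the set of all such two-layer states. ∎

## Appendix E: Lower Bounds

We prove Theorem 5 by Assouad's method [18]. Take $M$ disjoint blocks of $k$ qubits, with any remaining qubits in state zero. For $s\in\{\pm1\}^M$, let $\phi_s$ have block $i$ in the state
$$\big(|0^k\rangle+e^{\mathrm is_ia}|1^k\rangle\big)/\sqrt2,\qquad a^2=1000\epsilon/M\le1.$$
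If $s$ and $s'$ differ in $n$ places, then $F(\phi_s,\phi_{s'})=\cos^{2n}a\le e^{-na^2}$.

Given an estimate of the state, let $\phi_{\hat s}$ be the nearest member of this family. If the estimate has infidelity at most $\epsilon$, then $1-F(\phi_s,\phi_{\hat s})\le4\epsilon$. This forces $na^2\le5\epsilon$, so $\hat s$ has at most $M/200$ wrong signs. A learner that succeeds with probability $2/3$ therefore makes at most $M/3+M/200$ errors on average.

Suppose instead that flipping one sign always changes the law of the data by at most $1/10$ in total variation. For uniformly random $s$, each sign is then guessed wrongly with probability at least $0.45$, which is a contradiction. So some flip changes the law by more than $1/10$.

(i) Take $k=1$ and $M=N$. A flip changes the $m$-copy state by at most $\sqrt{1-\cos^{2m}a}\le a\sqrt m$ in trace distance. Hence $m=\Omega(N/\epsilon)$ for every measurement.

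(ii) Let the blocks be cubes of side $\lfloor d/D\rfloor$. Each block state can be prepared in depth $d$, and we can take $M\ge N/(2^Dk)$.

For a block with relative phase $\theta$, the outcome density is $\frac12|f_0+e^{\mathrm i\theta}f_1|^2$, where
$$|f_0|=\prod_j\sqrt{1+n_j^z},\qquad|f_1|=\prod_j\sqrt{1-n_j^z}.$$
As a function of $\theta$, the modulus $|f_0+e^{\mathrm i\theta}f_1|$ has Lipschitz constant at most $\min\{|f_0|,|f_1|\}$. A flip therefore has
$$h^2\le a^2\int|f_0f_1|=a^2(\pi/4)^k.$$
The total variation distance for $m$ shots is at most $\sqrt{2mh^2}$. Thus
$$m=\Omega\big((4/\pi)^kM/\epsilon\big)=2^{\Omega(d^D)}N/\epsilon.\qquad∎$$
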